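\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\SNL}{\textbf{SNL}}
\newcommand{\SDP}{\textbf{SDP}}
\newcommand{\EDM}{\textbf{EDM}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Sensor Network Localization, Gram Factors,\\
and a Short Proof of Clique Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

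\noindent{\bf AMS Subject Classification:} 90C22, 90C46, 51K05.

\tableofcontents

\begin{abstract}
\noindent
We give a short proof of the facial reduction theorem of Ding, Krislock,
Qian and Wolkowicz for Sensor Network Localization, \SNL. The theorem
identifies the usual Semidefinite Programming, \SDP, relaxation with a
Euclidean Distance Matrix, \EDM, completion problem. It also finds the
smallest face of the semidefinite cone allowed by the anchors and by disjoint
cliques of sensors.

We solve the constraints for a factor of the Gram matrix, rather than for
the Gram matrix itself. This gives coordinates in which each constraint says
that a diagonal block is an identity matrix. The identity is then a Slater
point, and minimality of the face follows. The proof needs no exposing
vectors, relative interiors, Schur complements, or maximum rank arguments.
We also prove the accompanying characterization of primal-dual optimality,
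with no constraint qualification.
\end{abstract}

\section{Introduction}

In the sensor network localization problem, \SNL, one must place $n$ sensors
in $\R^r$. The data are the positions of $m$ anchors and some of the
distances between nodes. The standard convex relaxation, due to Biswas and
Ye \cite{BY}, is a semidefinite program, \SDP.

Ding, Krislock, Qian and Wolkowicz \cite{DKQW} showed that this relaxation
is a Euclidean distance matrix, \EDM, completion problem, restricted to the
face of the semidefinite cone that the anchors determine. They also showed
that a clique of sensors with exactly known distances permits a further
restriction, after which strict feasibility holds. These two statements,
Lemmas 4.2 and 4.3 of \cite{DKQW}, form the main theorem of that paper.

We derive both from one observation. The rows of a matrix have the
prescribed distances of a clique exactly when they are an isometric copy of
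one fixed realization. Writing this down for each clique parametrizes the
whole feasible set. The face, the reduced constraints and a Slater point can
all be read from the parametrization.

\subsection{Related Work}

The correspondence between distance matrices and Gram matrices goes back to
Schoenberg \cite{Sch}. It was applied to \EDM{} completion by \SDP{} in
\cite{AKW}. Facial reduction is due to Borwein and Wolkowicz \cite{BW}.

After \cite{DKQW}, the clique reduction was proved in a centered, anchor
free form by Krislock and Wolkowicz \cite[Theorem 2.3]{KW}. Drusvyatskiy,
Pataki and Wolkowicz \cite[Section 4]{DPW} simplified the analysis by using
exposing vectors; see also \cite[Theorem 3.1]{DKVW} and
\cite[Theorem 5.2.4]{DW}. Theirs is the simplest earlier proof that we know.
Alipanahi et al.\ \cite{Ali} apply the reduction to protein structure and
discard clique equations that it makes redundant.

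Our ingredients are not new. Uniqueness of a Gram factor up to an isometry
is classical, e.g.\ \cite[Theorem 7.3.11]{HJ}, and it is used in
\cite[Section 4.3]{DKQW} to extract positions from a solved relaxation.
Translations of a clique are used in \cite[Remarks 1.4 and 2.4]{KW} to
interpret the face. Chaudhury, Khoo and Singer \cite{CKS} attach an
orthogonal matrix and a translation to each patch of a point cloud, and
relax the resulting registration problem to an \SDP{} with identity diagonal
blocks. Our contribution is to use such a description as an exact
parametrization of the relaxed feasible set, so that it becomes the entire
proof.

\subsection{Outline}

Section \ref{s:form} sets up the problem, and Section \ref{s:geom} proves
the one lemma on which the reduction rests. Section \ref{s:relax} contains
\begin{quote}
(i) the parametrization and the minimal face, Theorem \ref{t:main};
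(ii) Lemmas 4.2 and 4.3 of \cite{DKQW} in their original coordinates,
Corollaries \ref{c:anchor} and \ref{c:clique}; and (iii) a comparison with
the earlier proofs.
\end{quote}
Section \ref{s:dual} proves the optimality conditions, which are stated
without proof as Theorem 5.1 of \cite{DKQW}. We conclude in Section
\ref{s:concl}.

\section{\SNL{} Formulation and Notation}
\label{s:form}

We write $\Ss^N$ for the symmetric matrices of order $N$, and $\Ss^N_+$ for
the positive semidefinite ones. The range of a matrix is $\RR(\cdot)$, the
vector of ones is $e$, and $\Diag(\cdot,\ldots,\cdot)$ is a block diagonal
matrix, possibly with rectangular blocks. A \emph{face} of $\Ss^N_+$ is a
convex subcone that contains $Y,Y'\succeq0$ whenever it contains $Y+Y'$.

Let $N=n+m$. The sensors are the rows of the unknown $X\in\R^{n\times r}$,
and the anchors are the rows of the given $A\in\R^{m\times r}$. Throughout,
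\[
P=\begin{pmatrix}X\\A\end{pmatrix}.
\]
The subscripts $s$ and $a$ denote sensor and anchor blocks. We keep the
following part of the standing assumption of \cite{DKQW}.

\begin{assumption}
The columns of $A$ are linearly independent, and $A^Te=0$.
\end{assumption}

For a symmetric matrix $Y$ of any order, put
\[
\KK(Y):=\diag(Y)e^T+e\diag(Y)^T-2Y,
\quad\text{i.e.}\quad
\KK(Y)_{pq}=(e_p-e_q)^TY(e_p-e_q).
\]
Thus $\KK(FF^T)$ is the \EDM{} of squared distances between the rows of $F$.
The relaxation replaces the equation $\bar Y=PP^T$ by membership in
\[
\FF_G:=\{(P,\bar Y):\ G(P,\bar Y)\preceq0,\ \bar Y_{aa}=AA^T\},
\qquad G(P,\bar Y):=PP^T-\bar Y .
\]

Now let $k\ge0$ disjoint cliques of sensors be given. For clique $i$ we know
the \EDM{} $E_i$, which comes from points in $\R^r$. We order the nodes in
blocks $0,1,\ldots,k,a$, where block $0$ holds the $t\ge 0$ sensors outside
the cliques. The \emph{clique equations} are
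\begin{equation}\label{e:clique}
\KK(\bar Y_{ii})=E_i,\qquad i=1,\ldots,k,
\end{equation}
and the set to be described is
\[
\CC:=\{\bar Y\in\Ss^N_+:\ \bar Y_{aa}=AA^T
\text{ and \eqref{e:clique} holds}\}.
\]
The noisy distances and the distance bounds play no role until Section
\ref{s:dual}.

\section{Distance Geometry}
\label{s:geom}

Let $J:=I-ee^T/e^Te$. Since $Je=0$ and $J(e_p-e_q)=e_p-e_q$, the two
formulas for $\KK$ give
\begin{equation}\label{e:J}
J\KK(Y)J=-2JYJ,\qquad \KK(JYJ)=\KK(Y).
\end{equation}
Let $E=\KK(HH^T)$ be the \EDM{} of points in $\R^r$, and set
\[
B:=-\tfrac12JEJ=(JH)(JH)^T.
\]
(This is the matrix $\KK^\dagger(E)$ of \cite{DKQW}.) Then $Be=0$,
$\rank B\le r$, and by \eqref{e:J},
\begin{equation}\label{e:KB}
\KK(Y)=E\iff JYJ=B.
\end{equation}
Write $B=CC^T$, with $C$ of full column rank. (If $B=0$, then $C$ has no
columns.) We call $C$ a \emph{centered realization} of $E$. It satisfies
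$C^Te=0$, so $(C\ \ e)$ also has full column rank.

\begin{lem}\label{l:gram}
Let $C$ have full column rank, and let $F$ have the same number of rows.
\begin{enumerate}
\item $FF^T=CC^T$ if and only if $F=CQ$ for some $Q$ with $QQ^T=I$.
\item Let $C$ be a centered realization of $E$. Then $\KK(FF^T)=E$ if and
only if $F=CQ+ec^T$ for some vector $c$ and some $Q$ with $QQ^T=I$.
\end{enumerate}
\end{lem}

\begin{proof}
1. If $FF^T=CC^T$, then $\RR(F)=\RR(FF^T)=\RR(C)$, so $F=CQ$. Cancelling $C$
in $CQQ^TC^T=CC^T$ gives $QQ^T=I$. The converse is clear.

2. By \eqref{e:KB} and item 1, $\KK(FF^T)=E$ if and only if $JF=CQ$ with
$QQ^T=I$. As $JC=C$, this equation says $J(F-CQ)=0$, i.e.\ $F-CQ=ec^T$.
\end{proof}

\section{\SDP{} Relaxations of \SNL{} based on Gram Factors}
\label{s:relax}

\subsection{The Feasible Set and its Minimal Face}

Choose a centered realization $C_i$ of each $E_i$, and put
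\[
T:=\Diag\bigl(I_t,\ (C_1\ \ e),\ \ldots,\ (C_k\ \ e),\ A\bigr).
\]
This matrix has full column rank, say $d$. For $Z\in\Ss^d$, let $Z[i]$ be the
diagonal block indexed by the columns of $C_i$, and let $Z_{aa}$ be the one
indexed by the columns of $A$.

\begin{thm}\label{t:main}
The map $Z\mapsto TZT^T$ is a bijection from
\begin{equation}\label{e:normal}
\{Z\in\Ss^d_+:\ Z[1]=I,\ \ldots,\ Z[k]=I,\ Z_{aa}=I\}
\end{equation}
onto $\CC$. The set \eqref{e:normal} contains the Slater point $Z=I$, and
$T\Ss^d_+T^T$ is the smallest face of $\Ss^N_+$ that contains $\CC$.
\end{thm}

\begin{proof}
By Lemma \ref{l:gram}, $FF^T\in\CC$ if and only if the row blocks of $F$
have the form
\begin{equation}\label{e:rows}
F_i=C_iQ_i+ec_i^T\quad(1\le i\le k),\qquad F_a=AQ_a,
\end{equation}
where $Q_1,\ldots,Q_k,Q_a$ each have orthonormal rows. Stack
$F_0,Q_1,c_1^T,\ldots,Q_k,c_k^T,Q_a$ into a matrix $M$. The condition then
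reads: $F=TM$, and $MM^T$ lies in \eqref{e:normal}. Every positive
semidefinite matrix has a Gram factor, so the image of \eqref{e:normal} is
exactly $\CC$. The map is injective because $T$ has a left inverse.

The cone $T\Ss^d_+T^T=\{FF^T:\RR(F)\subseteq\RR(T)\}$ is a face, because
$FF^T+F'F'^T$ has the same range as $(F\ \ F')$. Any face that contains $\CC$
contains $TT^T$. It then contains $TZT^T$ for every $Z\succeq0$, since
\[
\mu\,TT^T=TZT^T+T(\mu I-Z)T^T
\]
and $\mu I-Z\succeq0$ for large $\mu$.
\end{proof}

This completes the reduction. The next two subsections restate it in the
bases used in \cite{DKQW}.

\subsection{Connections between the Biswas--Ye Relaxation and \EDM}

Let $A=U\Sigma V^T$ be a compact singular value decomposition. For a reduced
matrix $Z$, the subscript $a$ refers to the last $r$ indices, and $s$ to the
others.

\begin{cor}[{\cite[Lemma 4.2]{DKQW}}]\label{c:anchor}
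For $X\in\R^{n\times r}$ and $\bar Y\in\Ss^N$, the following are equivalent.
\begin{enumerate}
\item[(a)] $(P,\bar Y)\in\FF_G$.
\item[(b)] $\bar Y_{ss}\succeq XX^T$, $\bar Y_{sa}=XA^T$, and
$\bar Y_{aa}=AA^T$.
\item[(c)] $\bar Y=\Diag(I_n,A)\,Z\,\Diag(I_n,A)^T$, where $Z\succeq0$,
$Z_{aa}=I$, and $X=Z_{sa}$.
\item[(d)] $\bar Y\succeq0$, $\bar Y_{aa}=AA^T$, and
$X=\bar Y_{sa}A(A^TA)^{-1}$.
\item[(e)] $\bar Y=\Diag(I_n,U)\,Z\,\Diag(I_n,U)^T$, where $Z\succeq0$,
$Z_{aa}=\Sigma^2$, and $X=Z_{sa}\Sigma^{-1}V^T$.
\end{enumerate}
The map $G$ is convex with respect to $\preceq$, and $\FF_G$ is closed and
convex.
\end{cor}

\begin{proof}
(a)$\Rightarrow$(d): Write $\bar Y=PP^T+RR^T$. The anchor block gives
$R_a=0$, so $\bar Y_{sa}=XA^T$.

(d)$\Rightarrow$(c): Apply Theorem \ref{t:main} with $k=0$, and note that
$\bar Y_{sa}=Z_{sa}A^T$.

(c)$\Rightarrow$(b): Multiply out, and use
$Z_{ss}-XX^T=(I\ \ {-X})\,Z\,(I\ \ {-X})^T\succeq0$.

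(b)$\Rightarrow$(a): We have
$\bar Y-PP^T=\Diag(\bar Y_{ss}-XX^T,0)\succeq0$.

(c)$\Leftrightarrow$(e): Replace $Z$ by $DZD^T$, with the nonsingular matrix
$D=\Diag(I,\Sigma V^T)$.

Finally, for $0\le\theta\le1$ and $P_\theta=\theta P+(1-\theta)P'$,
\[
\theta PP^T+(1-\theta)P'P'^T-P_\theta P_\theta^T
=\theta(1-\theta)(P-P')(P-P')^T\succeq0 .
\]
This identity holds for any two matrices of equal size. So $G$ is convex.
It is also continuous, and hence $\FF_G$ is convex and closed.
\end{proof}

\begin{rem}
The anchors can be treated as one more clique. Indeed, $A$ is a centered
realization of $\KK(AA^T)$. So if $\KK(F_aF_a^T)=\KK(AA^T)$, then
$F_a=AQ+ec^T$ with $QQ^T=I$. Replacing $F$ by $F-ec^T$ changes no distance,
and makes the anchor block of $FF^T$ equal to $AA^T$. Thus the matrices
$\KK(\bar Y)$ arising from $\FF_G$ are precisely the \EDM{} completions of
the anchor block $\KK(AA^T)$.
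\end{rem}

\subsection{Clique Reductions using Orthonormal Bases}

Let $B_i:=-\frac12JE_iJ=C_iC_i^T$. Let the columns of $U_i$ be an orthonormal
basis of $\RR(B_i+2ee^T)$, e.g.\ a basis of eigenvectors, and put
$\hat U:=\Diag(I_t,U_1,\ldots,U_k)$. The case $k=1$ of the next result is
Lemma 4.3 of \cite{DKQW}. The general case is the extension described after
that lemma.

\begin{cor}\label{c:clique}
We have $B_ie=0$, and $U_i$ has at most $r+1$ columns. In addition:
\begin{enumerate}
\item If $\bar Y\in\CC$ and $1\le i\le k$, then
\[
\bar Y_{ii}=B_i+ye^T+ey^T\succeq0,\quad\text{for some }
y\in\RR(B_i)+\alpha e,\ \alpha\ge0.
\]
This block has rank at most $r+1$, and at most $r$ if $\bar Y=PP^T$.
\item Let $\bar Y\in\Ss^N$ satisfy \eqref{e:clique}. Then
$(P,\bar Y)\in\FF_G$ is equivalent to the existence of $Z\succeq0$ with
\begin{equation}\label{e:redA}
\bar Y=\Diag(\hat U,A)\,Z\,\Diag(\hat U,A)^T,\quad
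Z_{aa}=I,\quad X=\hat UZ_{sa},
\end{equation}
and also to the existence of $Z\succeq0$ with
\begin{equation}\label{e:redU}
\bar Y=\Diag(\hat U,U)\,Z\,\Diag(\hat U,U)^T,\quad
Z_{aa}=\Sigma^2,\quad X=\hat UZ_{sa}\Sigma^{-1}V^T.
\end{equation}
In both forms, $Z\mapsto\bar Y$ maps $\Ss^d_+$ onto the smallest face
containing $\CC$, and maps some $Z\succ0$ into $\CC$.
\end{enumerate}
\end{cor}

\begin{proof}
We saw in Section \ref{s:geom} that $B_ie=0$. The matrix $B_i+2ee^T$ has the
Gram factor $(C_i\ \ \sqrt2e)$. So the columns of $U_i$ and of $(C_i\ \ e)$
are bases of the same space, of dimension at most $r+1$.

1. Expand $F_iF_i^T$ using \eqref{e:rows}. This gives
$y=C_iQ_ic_i+\frac12\|c_i\|^2e$. The rank bounds hold because $(C_i\ \ e)$
has at most $r+1$ columns and $P$ has $r$.

2. By Corollary \ref{c:anchor}(d), $(P,\bar Y)\in\FF_G$ means that
$\bar Y\in\CC$ and $X=\bar Y_{sa}A(A^TA)^{-1}$. We have
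$T=\Diag(\hat U,A)D$, where $D$ is nonsingular and block diagonal with last
block $I_r$. If $\bar Y\in\CC$, then Theorem \ref{t:main}, with $Z$ replaced
by $DZD^T$, gives the first two equations in \eqref{e:redA}. Conversely,
these two equations give $\bar Y\succeq0$ and $\bar Y_{aa}=AA^T$, so
$\bar Y\in\CC$. They also give $\bar Y_{sa}=\hat UZ_{sa}A^T$, so the two
formulas for $X$ agree. The congruence by $\Diag(I,\Sigma V^T)$ turns
\eqref{e:redA} into \eqref{e:redU}. The last assertion follows from Theorem
\ref{t:main}, since nonsingular congruences preserve $\Ss^d_+$ and positive
definiteness.
\end{proof}

\begin{rem}
In \cite{DKQW}, the clique equations are imposed in the text before
Lemma 4.3, and are not repeated in its displayed sets. They cannot be
dropped. The matrix $\bar Y=PP^T+\Diag(I_n,0)$ gives a point of $\FF_G$ with
nonsingular clique blocks, so it violates \eqref{e:redA} once a clique has
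more than $r+1$ nodes. The proof in \cite{DKQW} also asserts that $y$ must be
a multiple of $e$. That step fails whenever $Q_ic_i\neq0$, but the conclusion
is unaffected.
\end{rem}

\subsection{Comparison with Earlier Proofs}

The later, centered forms of the theorem come from the same argument. Delete
the anchor block and take $k=1$. By \eqref{e:J}, the members of $\CC$ with
$\bar Ye=0$ are the matrices $(JT)Z(JT)^T$ with $Z$ in \eqref{e:normal}. The
second paragraph of the proof of Theorem \ref{t:main} applies to $JT$, and
shows that their minimal face is $(JT)\Ss^d_+(JT)^T$. Since now $e\in\RR(T)$,
we have $\RR(JT)=\RR(T)\cap e^\perp$. This is \cite[Theorem 2.3]{KW}. Next,
take a positive semidefinite matrix with nullspace $\RR((C_1\ \ e))$ and pad
it with zeros. The result has nullspace $\RR(T)$, so it exposes this face
within the centered cone. This is \cite[Theorem 3.1]{DKVW}.

The earlier proofs work with $\bar Y$ rather than with $F$. Those in
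\cite{DKQW,KW} take four steps. They use the nullspace of $\KK$ to write the
clique block as $B+ye^T+ey^T$; they locate $y$ (\cite[Lemma 2.1]{KW}); they
pass from the block to the whole matrix (\cite[Lemma 2.2]{KW}); and they
produce a feasible matrix of maximum rank. The approach of \cite{DPW} rests
instead on a general theorem about faces of linear images of cones,
\cite[Theorem 4.1]{DPW}, proved with the calculus of relative interiors.
Exposing vectors are then carried between the \EDM{} cone and the centered
semidefinite cone.

Here \eqref{e:rows} replaces all of these steps, and its proof uses only
\eqref{e:J} and $\RR(FF^T)=\RR(F)$. The saving comes from the fact that
\eqref{e:rows} is sufficient as well as necessary. An exposing vector
confines the feasible set to a face, but does not describe the constraints
that remain there. In \eqref{e:normal} those constraints are explicit, and
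$Z=I$ visibly satisfies them.

\section{Duality for \SNL{} without a Constraint Qualification}
\label{s:dual}

We turn to \cite[Theorem 5.1]{DKQW}. Under Slater's condition it is an
instance of standard convex duality. However, the distance bounds can destroy
strict feasibility, and the theorem makes no such assumption. We therefore
give a direct proof of the general case.

By Corollary \ref{c:anchor}(b), we may use the variable
$w=(X,Y)\in\R^{n\times r}\times\Ss^n$, with
\[
\bar Y=\begin{pmatrix}Y&XA^T\\AX^T&AA^T\end{pmatrix},
\qquad S(w):=Y-XX^T .
\]
Given weights $W$ and measured squared distances $E$, let
$f(w):=\frac12\|W\circ(\KK(\bar Y)-E)\|_F^2$, where $\circ$ is the entrywise
product. Let $g(w)$ be the vector with an entry $\KK(\bar Y)_{pq}-U^b_{pq}$
for each upper bound $U^b_{pq}$, and an entry $L^b_{pq}-\KK(\bar Y)_{pq}$ for
each lower bound $L^b_{pq}$. Then $f$ is convex and $g$ is affine. The
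Lagrangian is
\[
L(w,\lambda,\Lambda):=f(w)+\lambda^Tg(w)-\langle\Lambda,S(w)\rangle .
\]
The relaxation and its Wolfe dual are
\begin{gather}
p^*:=\inf\{f(w):\ g(w)\le0,\ S(w)\succeq0\},\label{e:P}\\
\sup\{L(w,\lambda,\Lambda):\ \nabla_wL=0,\ \lambda\ge0,\
\Lambda\succeq0\}.\label{e:D}
\end{gather}
Up to vectorizing $w$, these are the programs in \cite[Section 5]{DKQW}.

The next lemma adapts the translation argument of \cite[Theorem 3.2]{DPW} to
allow for lower bounds.

\begin{lem}\label{l:closed}
The following set is closed:
\[
\VV:=\{(\varphi,u):\ f(w)\le\varphi,\ g(w)\le u,\
S(w)\succeq0\ \text{ for some }w\}.
\]
\end{lem}

\begin{proof}
Writing $S(w)=RR^T$ gives $\bar Y$ the Gram factor
$\left(\begin{smallmatrix}X&R\\A&0\end{smallmatrix}\right)$. So the points
$w$ with $S(w)\succeq0$ are those obtained by placing the sensors anywhere in
$\R^{r+n}$, with the anchors fixed.

Let $(\varphi_j,u_j)\in\VV$ tend to $(\varphi,u)$, and choose a placement for
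each $j$. Join two nodes if they carry a nonzero weight or an upper bound, or
if both are anchors. The edge lengths of this graph are bounded in $j$.
Translate each anchor free component so that one of its nodes is at the
origin. The placements are now bounded, so a subsequence converges. The limit
satisfies $f\le\varphi$, and every inequality of $g\le u$ that lies within a
component. The remaining inequalities are lower bounds between different
components. We satisfy them by translating the anchor free components far
from each other and from the component of the anchors.
\end{proof}

\begin{thm}[{\cite[Theorem 5.1]{DKQW}}]\label{t:opt}
The point $w$ solves \eqref{e:P} and $(w,\lambda,\Lambda)$ solves
\eqref{e:D} if and only if the following hold.
\begin{enumerate}
\item Primal feasibility: $g(w)\le0$ and $S(w)\succeq0$.
\item Dual feasibility: $\nabla_wL(w,\lambda,\Lambda)=0$, $\lambda\ge0$, and
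$\Lambda\succeq0$.
\item Complementary slackness: $\lambda\circ g(w)=0$ and $\Lambda S(w)=0$.
\end{enumerate}
\end{thm}

\begin{proof}
For $\Lambda\succeq0$, the Lagrangian is convex in $w$. So item 2 gives
$L(w,\lambda,\Lambda)\le L(w',\lambda,\Lambda)\le f(w')$ for every primal
feasible $w'$. Under items 1 and 2, the gap
\[
f(w)-L(w,\lambda,\Lambda)=-\lambda^Tg(w)+\|\Lambda^{1/2}S(w)^{1/2}\|_F^2
\]
vanishes exactly when item 3 holds. This proves sufficiency. For necessity,
it remains to show that the value of \eqref{e:D} is at least $p^*$ when
\eqref{e:P} is feasible.

We use the classical quadratic penalty, cf.\ \cite{McS}. For $\rho>0$, let
$h:=f+\frac\rho2\|g_+\|^2$, where $g_+$ is the positive part of $g$. Along a
minimizing sequence for $h$ on $\{S\succeq0\}$, the points $(f,g_+)\in\VV$
are bounded. So Lemma \ref{l:closed} gives a minimizer $w_\rho=(X,Y)$. Put
$\lambda:=\rho\,g_+(w_\rho)$ and $\Lambda:=\nabla_Yh(w_\rho)$. The constraint
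$S\succeq0$ is preserved if we add a positive semidefinite matrix to $Y$, or
scale $S$ with $X$ fixed, or vary $X$ with $S$ fixed. At $w_\rho$, these
three variations give
\[
\Lambda\succeq0,\qquad \langle\Lambda,S\rangle=0,\qquad
\nabla_Xh+2\Lambda X=0 .
\]
Since $\nabla h=\nabla(f+\lambda^Tg)$ at $w_\rho$, the triple
$(w_\rho,\lambda,\Lambda)$ is dual feasible. Its value is
$f(w_\rho)+\rho\|g_+(w_\rho)\|^2\ge f(w_\rho)$.

Finally, $h(w_\rho)\le p^*$ and $f\ge0$. So along some sequence
$\rho\to\infty$, the points $(f(w_\rho),g_+(w_\rho))$ converge to a point
$(\varphi,0)$. By Lemma \ref{l:closed} this point lies in $\VV$, and
therefore $\varphi\ge p^*$.
\end{proof}

\begin{rem}
The theorem characterizes optimal primal-dual pairs. It cannot be
strengthened to say that multipliers always exist. Take $r=n=1$ and anchors
$\pm1$. Impose the upper bound $Y-2X+1\le0$, and let $f=(Y+2X)^2$, which
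corresponds to a measured distance $1$ from the anchor $-1$. The only
feasible point is $X=Y=1$. There, the gradients of $g$ and $S$ both equal
$(-2,1)$, while $\nabla f=(12,6)$.
\end{rem}

\section{Concluding Remarks}
\label{s:concl}

We have reproved the reduction theorem of \cite{DKQW} by working with Gram
factors.
\begin{enumerate}
\item One argument handles the anchors and any number of disjoint cliques.
The cliques need not be in general position, and need not span $\R^r$.
\item In the basis $(C_i\ \ e)$, all the distance equations of a clique
become the single block equation $Z[i]=I$. Strict feasibility and minimality
of the face follow from $Z=I$.
\item As in \cite{DKQW}, minimality refers to the anchor and clique
constraints. Distance bounds or overlapping cliques can force a smaller face;
for the latter, see \cite{KW,DPW}.
\item A feasible relaxation has no duality gap, so the characterization of
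optimal primal-dual pairs needs no constraint qualification.
\end{enumerate}

\end{document}
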